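# A One-Inequality Proof of Sign Consistency for the Adaptive LASSO in High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

JEL: C22.

Keywords: adaLASSO, sign consistency, oracle property, exact penalty, martingale differences.

**Abstract:** We give a short proof of the theorem of Medeiros and Mendes (2015) that the adaptive LASSO (adaLASSO) is sign consistent in sparse, high-dimensional time-series regressions. The estimator is compared with a copy of itself in which the irrelevant coefficients are deleted and the relevant ones are moved towards their true values. This gives a single inequality, from which both the exact zeros and the correct signs follow. No Karush-Kuhn-Tucker conditions, dual certificate, inverse matrix or uniqueness argument is needed. The original rates and constants are kept, and one of the two conditions on the penalty level is dropped. The oracle property and the case of exponentially many regressors take a few more lines. We also show that a moment restriction used tacitly in the original proof cannot be omitted, and give the rate that applies without it.

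## 1. Introduction

This note concerns variable selection in a linear time-series regression with possibly more regressors than observations, and with errors that may be heavy tailed and conditionally heteroskedastic. The estimator is the adaLASSO of Zou (2006). Medeiros and Mendes (2015, Theorem 1), henceforth MM, showed that it recovers the signs of all coefficients with probability tending to one. Their work was later published as Medeiros and Mendes (2016). All statements and numbering quoted here refer to the 2015 version.

The standard route to such a result is the primal-dual witness argument (Zhao and Yu 2006, Wainwright 2009). Even in its leanest form it has four steps:

1. characterize the minimizers by the Karush-Kuhn-Tucker (KKT) conditions;
2. solve these conditions on the true support and bound the error of the resulting candidate;
3. verify strict dual feasibility off the support;
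4. pass from the candidate to every minimizer, since the criterion need not be strictly convex.

Huang et al. (2008) and Zhou et al. (2009) take this route for the adaLASSO. MM import the reduction from Zhao and Yu (2006) as their Proposition 2. In their Lemmata 7 and 8 they then bound four expressions involving an inverse Gram matrix. Recent analyses of weighted LASSO estimators also construct a candidate and check the KKT conditions (Declèves et al. 2026, Lemma 19; Uematsu and Tanaka 2026, Theorem 5). A variant applies the KKT conditions to an arbitrary minimizer and eliminates the relevant block by matrix inversion (Bühlmann and van de Geer 2011, Chapter 7).

We replace the four steps by one comparison of criterion values. Write the error in the fitted values as $p+q$, where $p$ comes from the relevant regressors and $q$ from the irrelevant ones. Delete $q$, and shorten $p$ until it is no longer than $p+q$. By the triangle inequality, $p$ has to be shortened by at most $\|q\|$. The quadratic term of the criterion does not increase. Because the irrelevant coefficients carry large weights, deleting them saves more than the shortening costs. Hence they are zero at every minimizer. The same comparison, with an arbitrarily small shortening, then bounds $p$.

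Several ingredients have precedents.

- Comparing the estimator with the true parameter is the usual "basic inequality" (Bühlmann and van de Geer 2011, Chapter 6), and sharpening it by moving along a segment is a standard device.
- That a penalty steeper than a Lipschitz constant enforces a constraint exactly is the exact penalty principle (Clarke 1983, Proposition 2.4.3; see Burke 1991 for its history).
- The closest statistical argument is the deletion of irrelevant coefficients in Fan and Li (2001, Lemma 1), used also by Ghosh et al. (2026). There the whole estimator is first localized, with the help of a nonsingular information or Gram matrix for all regressors.
- The factor $\sqrt{s/\phi_{\min}}$ that separates the two groups of weights already appears in Zhou et al. (2009, Corollary 4.4).

The step we have not seen elsewhere is to delete and shorten at the same time. It makes the comparison global, so no localization is needed.

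The probabilistic step is a union bound and Markov's inequality, as in MM. In place of the Burkholder-Davis-Gundy inequality we use an elementary martingale inequality (Pinelis 1994, Rio 2009) and include its short proof. The same bound covers exponentially many regressors, for which MM need a separate argument based on the triplex inequality of Jiang (2009).

One qualification is needed. MM state their moment assumption for an order $m\geq1$, but the proof of their Lemma 4 uses the convexity of $x\mapsto x^{m/2}$ and so requires $m\geq2$. We prove the theorem for all $m\geq2$. For each $1\leq m<2$ we show that it is false as printed, and we prove a corrected version.

Section 2 sets out the model and assumptions, and Sections 3 and 4 state the results. Section 5 contains the counterexample and the correction, and Section 6 concludes. Proofs are in the appendices. The complete proof of the main theorem consists of Appendices A.1–A.3 and Lemma 2(a).

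## 2. Definition, Notation and Assumptions

The observations satisfy

$$y_t=\theta_0'x_t+u_t,\qquad t=1,\dots,T,\tag{1}$$

with $x_t\in\mathbb R^n$. In matrix form, $Y=X\theta_0+U$, and $X_i$ is the $i$th column of $X$. The first $s\geq1$ entries of $\theta_0$ are non-zero and the others vanish. Accordingly, we split $X=[X(1),X(2)]$ and $\theta=[\theta(1)',\theta(2)']'$. The Euclidean norm is $\|\cdot\|$, and "w.p.a.1" means with probability approaching one as $T\to\infty$.

An adaLASSO estimator $\widehat\theta$ is any minimizer over $\mathbb R^n$ of

$$Q(\theta)=\|Y-X\theta\|^2+\lambda\sum_{i=1}^n w_i|\theta_i|.\tag{2}$$

Here $\lambda>0$, and the weights $w_i\in(0,\infty]$ may depend on the data in any way, with the convention $\infty\cdot0=0$. Minimizers exist because $Q$ is lower semicontinuous, coercive and finite at zero.

The assumptions are those of MM and keep their labels. The quantities $n$, $s$, $\theta_0$, $\lambda$, $\theta_{\min}$, $\phi_{\min}$ and $w_{\max}$ may vary with $T$.

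**Assumption (DGP).** *Let $z_t=(y_t,x_t',u_t)'$ and $\mathcal F_t=\sigma\{x_t,z_{t-1},z_{t-2},\dots\}$.*

*(1) The process $\{z_t\}$ is weakly stationary with mean zero.*

*(2) $\mathbb E(u_t\mid\mathcal F_t)=0$ for every $t$.*

*(3) For every $\varepsilon>0$, $\max_{i\leq n}T^{-1}\sum_{t=1}^T[x_{it}^2-\mathbb E x_{it}^2]\leq\varepsilon$ w.p.a.1.*

*(4) There are constants $m\geq1$ and $c_m<\infty$ with $\mathbb E|x_{it}u_t|^m\leq c_m$ for all $i$ and $t$.*

MM's condition DESIGN(1), on the parameter space, is not used and is left out.

**Assumption (DESIGN).** *Let $\Omega_{11}=\mathbb E[x_t(1)x_t(1)']$ and $\widehat\Omega_{11}=X(1)'X(1)/T$.*

*(2) $\min_{i\leq s}|\theta_{0,i}|>\theta_{\min}>0$.*

*(3) For some $0<\phi_{\min}<1$, the smallest eigenvalue of $\Omega_{11}$ exceeds $2\phi_{\min}$, and $\max_{i,j\leq s}|[\widehat\Omega_{11}-\Omega_{11}]_{ij}|\leq\phi_{\min}/s$ w.p.a.1.*

**Assumption (WEIGHTS).** *For some $0<\xi<1$, a sufficiently large $c_{w(2)}$ and some $0<w_{\max}<T^{\xi/2}$, w.p.a.1,*

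$$\text{(1)}\ \ \min_{j>s}w_j>c_{w(2)}T^{\xi/2}\sqrt{s/\phi_{\min}},\qquad\quad\text{(2)}\ \ \sum_{i\leq s}w_i^2<s\,w_{\max}^2.$$

**Assumption (REG).** *As $T\to\infty$,*

$$\text{(1)}\ \ \frac{n^{1/m}T^{(1-\xi)/2}}{\lambda}\to0,\qquad\quad\text{(2)}\ \ \frac{s^{1/2}w_{\max}}{\phi_{\min}}\frac{\lambda}{\sqrt T}\to0.$$

**Remark 1.** "Sufficiently large" means $c_{w(2)}\geq3c_1$, where $c_1=\max\{1,(2\max_i\mathbb Ex_{it}^2)^{1/2}\}$. This is the threshold that the proof of Lemma 8 in MM requires. Some dependence on the variances is unavoidable. If $x_{2t}=Mx_{1t}$ with $M>w_2/w_1$, then moving a coefficient from the first regressor to the second keeps the fit and lowers the penalty.

## 3. Main Results

The first result is Theorem 1 of MM, without REG(2). Signs are taken entry by entry, and $\operatorname{sign}(0)=0$.

**Theorem 1 (Sign Consistency).** *Suppose that DGP holds with $m\geq2$, that DESIGN, WEIGHTS and REG(1) hold, and that*

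$$\theta_{\min}>\frac{\lambda}{T^{1-\xi/2}}\frac{s^{1/2}}{\phi_{\min}}.\tag{3}$$

*Then, w.p.a.1, every minimizer of (2) satisfies $\operatorname{sign}(\widehat\theta)=\operatorname{sign}(\theta_0)$.*

Condition REG(2) serves only to make the shrinkage bias negligible. Let $\widehat\theta_{ols}(1)$ be the least squares estimator in the regression of $Y$ on $X(1)$. The next result contains Theorem 2 of MM and does not need (3).

**Theorem 2 (Oracle Property).** *Suppose that DGP holds with $m\geq2$, and that DESIGN, WEIGHTS and REG hold. Then, uniformly over unit vectors $v\in\mathbb R^s$,*

$$\sqrt T\,v'[\widehat\theta(1)-\theta_0(1)]=\sqrt T\,v'[\widehat\theta_{ols}(1)-\theta_0(1)]+o_p(1).\tag{4}$$

## 4. Exponentially Many Covariates

With exponential tails, the power of $n$ in REG(1) can be replaced by a power of $\log n$. As in MM's proof, the tail constants are taken to be uniform over the regressors.

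**Assumption (DGP(5)).** *There are constants $\kappa_1,\kappa_2>0$ such that $\Pr(|x_{it}|>c)$ and $\Pr(|u_t|>c)$ are at most $\kappa_1e^{-\kappa_2c}$ for all $i$, $t$ and $c>0$.*

**Assumption (REG').** *REG(2) holds and, for some $\alpha>0$,*

$$\frac{(\log n+\alpha\log T)^{5/2}\,T^{(1-\xi)/2}}{\lambda}\to0.$$

**Theorem 3.** *Suppose that DGP(1)–(3), DGP(5), DESIGN, WEIGHTS, REG' and (3) hold. Then the conclusions of Theorems 1 and 2 hold.*

This is Theorem 3 of MM. We obtain it from the bound used for Theorem 1, by the familiar device of letting $m$ grow logarithmically.

## 5. An Example with Fewer than Two Moments

Fix $1\leq m<\gamma<2$. Let $Z_t$ be symmetric stable variables with characteristic function $\omega\mapsto\exp(-|\omega|^\gamma)$. Let $\epsilon_{1t}$ and $\epsilon_{2t}$ be uniform on $\{-1,1\}$, and take all these variables to be independent. With $n=2$, $s=1$ and $\theta_0=(1,0)'$, set

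$$x_{1t}=\epsilon_{1t},\qquad x_{2t}=\epsilon_{2t}|Z_t|^{1/2},\qquad u_t=x_{2t}\operatorname{sign}(Z_t),\tag{5}$$

and choose

$$\xi=\frac2\gamma-1,\qquad\lambda=\frac{\sqrt T}{(\log T)^2},\qquad w_1=1,\qquad w_2=T^{\xi/2}\log T.\tag{6}$$

The regressors and the error have finite variances. However, $X_2'U=\sum_tZ_t$ is of order $T^{1/\gamma}$, whereas REG(1) allows only for sums of order $\sqrt T$.

**Proposition 1.** *Let $1\leq m<2$.*

*(a) For large $T$, the model (5)–(6) satisfies DGP, DESIGN, WEIGHTS, REG and (3), yet $\Pr[\operatorname{sign}(\widehat\theta)=\operatorname{sign}(\theta_0)]\to0$.*

*(b) Theorems 1 and 2 hold for this $m$ if REG(1) is replaced by*

$$\frac{n^{1/m}\,T^{1/m-\xi/2}}{\lambda}\to0.\tag{7}$$

*Sign consistency can fail if the exponent of $T$ in (7) is lowered by any fixed amount.*

## 6. Conclusion

Sign consistency of the adaLASSO under the assumptions of MM follows from one comparison of criterion values and one moment bound. The dependence and the tails of the errors matter only through $\max_i|X_i'U|$. Any other bound on this maximum can therefore be combined with Proposition 2 below to give a selection result.

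## Appendix A. Proofs

Throughout, $\phi=\phi_{\min}$ and $\mu=\lambda T^{\xi/2}$.

### A.1. Design and weights

Let $\mathcal G_T$ be the event on which

$$\|X(1)a\|^2\geq T\phi\|a\|^2\ \text{ for all }a\in\mathbb R^s,\qquad\max_{j\leq n}\|X_j\|\leq c_1\sqrt T,\tag{8a}$$

$$\sum_{i\leq s}(\lambda w_i)^2\leq s\mu^2,\qquad\min_{j>s}\lambda w_j>3c_1\mu\sqrt{s/\phi}.\tag{8b}$$

Then $\Pr(\mathcal G_T)\to1$. Indeed, DESIGN(3) gives, w.p.a.1 and for all $a$,

$$a'\widehat\Omega_{11}a\geq2\phi\|a\|^2-\frac{\phi}{s}\Big(\sum_{i\leq s}|a_i|\Big)^2\geq\phi\|a\|^2.$$

DGP(3) gives $\max_j\|X_j\|^2/T\leq c_1^2/2+1/2\leq c_1^2$ w.p.a.1, and (8b) is immediate from WEIGHTS.

### A.2. Bounding the empirical process

Let $\mathcal E_T=\{2\max_{i\leq n}|X_i'U|\leq\mu\}$.

**Lemma 1.** *Under DGP(2), for every real $m\geq2$,*

$$\Pr(\mathcal E_T^c)\leq n\left(\frac{2\sqrt{mT}}{\mu}\right)^m\max_{i,t}\mathbb E|x_{it}u_t|^m.$$

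*Proof.* We may assume that the maximum is finite. The variable $x_{it}u_t$ is $\mathcal F_{t+1}$-measurable and has mean zero given $\mathcal F_t$. Hence Lemma 2(a) gives $\mathbb E|X_i'U|^m\leq(mT)^{m/2}\max_t\mathbb E|x_{it}u_t|^m$. Apply Markov's inequality and sum over $i$. □

### A.3. Proof of Theorem 1

**Proposition 2.** *On $\mathcal E_T\cap\mathcal G_T$, every minimizer of (2) satisfies*

$$\widehat\theta(2)=0\qquad\text{and}\qquad\|\widehat\theta(1)-\theta_0(1)\|\leq\frac{\mu\sqrt s}{T\phi}.$$

*Proof.* Put

$$a=\widehat\theta(1)-\theta_0(1),\qquad p=X(1)a,\qquad q=X(2)\widehat\theta(2),\qquad\rho=2\mu\sqrt{s/(T\phi)}.$$

For $r\in[0,1]$, let $\theta^{(r)}$ have blocks $\theta_0(1)+ra$ and $0$. The residuals at $\widehat\theta$ and $\theta^{(r)}$ are $U-p-q$ and $U-rp$. Expand the squares in $Q(\widehat\theta)\leq Q(\theta^{(r)})$. Since $2|X_i'U|\leq\mu$ for all $i$, and $|\theta_i^{(r)}|-|\widehat\theta_i|\leq(1-r)|a_i|$ for $i\leq s$, we get

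$$\|p+q\|^2-r^2\|p\|^2+\sum_{j>s}(\lambda w_j-\mu)|\widehat\theta_j|\;\leq\;(1-r)\sum_{i\leq s}(\lambda w_i+\mu)|a_i|\;\leq\;(1-r)\rho\|p\|.\tag{9}$$

In the last step, the sum is at most $2\mu\sqrt s\,\|a\|$ by Cauchy-Schwarz and (8b), and $\|a\|\leq\|p\|/\sqrt{T\phi}$ by (8a).

Suppose that $\widehat\theta(2)\neq0$. As $c_1\sqrt{s/\phi}\geq1$, for $j>s$ we have

$$\lambda w_j-\mu>2c_1\mu\sqrt{s/\phi}\geq\rho\|X_j\|.$$

The sum on the left of (9) therefore exceeds $\rho\|q\|$. Choose $r$ with $r\|p\|=\min\{\|p\|,\|p+q\|\}$. Then the whole left side exceeds $\rho\|q\|$. The right side is at most $\rho\|q\|$, because $\|p\|-\|p+q\|\leq\|q\|$. This is a contradiction.

Thus $\widehat\theta(2)=0$, and (9) reads $(1-r^2)\|p\|^2\leq(1-r)\rho\|p\|$. Dividing by $1-r$ and letting $r\uparrow1$ gives $\|p\|\leq\rho/2$. By (8a), $\|a\|\leq\mu\sqrt s/(T\phi)$. □

*Proof of Theorem 1.* REG(1) says that $n^{1/m}\sqrt T/\mu\to0$. By Lemma 1, DGP(4) and Appendix A.1, $\Pr(\mathcal E_T\cap\mathcal G_T)\to1$. On this event, Proposition 2 and (3) give $\widehat\theta(2)=0$ and $|\widehat\theta_i-\theta_{0,i}|<\theta_{\min}<|\theta_{0,i}|$ for $i\leq s$. Hence all signs are correct. □

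**Remark 2.** Convexity of the penalty was not used. Proposition 2 holds, with the same proof, for global minimizers under any penalty $\sum_iP_i(\theta_i)$ such that $P_i$ is $\lambda w_i$-Lipschitz for $i\leq s$, while $P_j(0)=0$ and $P_j(x)\geq\lambda w_j|x|$ for $j>s$.

### A.4. Proof of Theorem 2

Work on the intersection of $\mathcal E_T\cap\mathcal G_T$ with the event in WEIGHTS(2), so that $\widehat\theta(2)=0$. Let $d=\widehat\theta(1)-\widehat\theta_{ols}(1)$, and compare $Q$ at $\widehat\theta$ and at the vector with blocks $\widehat\theta_{ols}(1)$ and $0$. The least squares residual is orthogonal to $X(1)d$, so

$$T\phi\|d\|^2\leq\|X(1)d\|^2\leq\lambda\sum_{i\leq s}w_i|d_i|\leq\lambda\sqrt s\,w_{\max}\|d\|.$$

Hence $\sqrt T\|d\|\leq\lambda\sqrt s\,w_{\max}/(\phi\sqrt T)$, which tends to zero by REG(2). This gives (4). □

### A.5. Proof of Theorem 3

DGP(4) and REG(1) were used only to show that $\Pr(\mathcal E_T^c)\to0$, so it suffices to prove this limit again.

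For $k\geq1$, integrating the tail bounds shows that $\mathbb E|x_{it}|^k$ and $\mathbb E|u_t|^k$ are at most $\kappa_1\Gamma(k+1)/\kappa_2^k\leq\kappa_1(k/\kappa_2)^k$. By Cauchy-Schwarz, $\mathbb E|x_{it}u_t|^m\leq\kappa_1(2m/\kappa_2)^{2m}$.

Take $m=\log n+\alpha\log T$. Then $n\leq e^m$, and $m\geq2$ for large $T$. Lemma 1 and REG' give

$$\Pr(\mathcal E_T^c)\leq\kappa_1\left(\frac{8e}{\kappa_2^2}\cdot\frac{m^{5/2}\,T^{(1-\xi)/2}}{\lambda}\right)^m\to0.\qquad\square$$

### A.6. Proof of Proposition 1

(a) Since $1\leq m<\gamma$, both $\mathbb E|Z_t|$ and $\mathbb E|Z_t|^m$ are finite. The vectors $z_t$ are thus independent and identically distributed, with mean zero and finite variance. This gives DGP(1) and, by the law of large numbers, DGP(3). DGP(2) holds because $\operatorname{sign}(Z_t)$ has mean zero and is independent of $\mathcal F_t$. DGP(4) holds because $|x_{1t}u_t|=|Z_t|^{1/2}$ and $x_{2t}u_t=Z_t$.

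As $\widehat\Omega_{11}=\Omega_{11}=1$, DESIGN holds with $\phi=1/4$ and $\theta_{\min}=1/2$. WEIGHTS holds for large $T$ with $w_{\max}=2$ and any constant $c_{w(2)}$. Finally, $\mu=T^{1/\gamma}/(\log T)^2$ with $1<\gamma<2$. Hence $\sqrt T/\mu$, $\lambda/\sqrt T$ and $\mu/T$ all tend to zero, which gives REG and (3).

Suppose that $(1+a,0)'$ minimizes $Q$ and $1+a>0$. The derivative in the first coordinate vanishes, so $Ta=X_1'U-\lambda/2$. The two one-sided derivatives in the second coordinate give $2|X_2'U-aX_2'X_1|\leq\lambda w_2$. Correct signs therefore imply

$$|X_2'U|\leq\frac{\lambda w_2}{2}+\Big|X_1'U-\frac\lambda2\Big|\,\frac{|X_2'X_1|}{T}.$$

The right side is $T^{1/\gamma}/(2\log T)+O_p(\sqrt T)=o_p(T^{1/\gamma})$. But $T^{-1/\gamma}X_2'U$ has the law of $Z_1$, which has no atom at zero. The probability of the last display thus tends to zero.

(b) Using Lemma 2(b) in the proof of Lemma 1 gives $\Pr(\mathcal E_T^c)\leq2nTc_m(2/\mu)^m$, which tends to zero under (7). The rest of Appendices A.3 and A.4 is unchanged.

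Given $\delta>0$, choose $\gamma\in(m,2)$ with $1/\gamma>1/m-\delta$. The model in part (a) then satisfies (7) with the exponent of $T$ lowered by $\delta$. □

## Appendix B. Auxiliary Lemma

Both parts of the next lemma are known. Part (a) is in Rio (2009), and the argument below is that of Pinelis (1994, Propositions 2.1 and 2.5). Part (b) is due to von Bahr and Esseen (1965) and is needed only for Proposition 1(b). For a random variable $D$, write $\|D\|_{L^m}=(\mathbb E|D|^m)^{1/m}$.

**Lemma 2.** *Let $D_1,\dots,D_T$ be martingale differences with finite $m$th moments.*

*(a) If $m\geq2$, then $\|\sum_tD_t\|_{L^m}^2\leq(m-1)\sum_t\|D_t\|_{L^m}^2$.*

*(b) If $1\leq m<2$, then $\mathbb E|\sum_tD_t|^m\leq2\sum_t\mathbb E|D_t|^m$.*

*Proof.* Fix $t$, and let $A=\sum_{k<t}D_k$, $D=D_t$ and $\psi(x)=m\operatorname{sign}(x)|x|^{m-1}$. The martingale property gives $\mathbb E[\psi(A)D]=0$.

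(a) For $\varepsilon>0$, let $f(r)=\varepsilon+\mathbb E|A+rD|^m$. By dominated convergence, $f$ is twice continuously differentiable and $f'(0)=0$. By Hölder's inequality,

$$f''(r)=m(m-1)\,\mathbb E\big[|A+rD|^{m-2}D^2\big]\leq m(m-1)f(r)^{1-2/m}\|D\|_{L^m}^2.$$

The function $g=f^{2/m}$ has $g'(0)=0$. Since $2/m\leq1$,

$$g''\leq\frac2m f^{2/m-1}f''\leq2(m-1)\|D\|_{L^m}^2.$$

Hence $g(1)-g(0)\leq(m-1)\|D\|_{L^m}^2$. Let $\varepsilon\downarrow0$ and sum over $t$.

(b) For $h\neq0$ we have $|\psi(x+h)-\psi(x)|\leq2m|h|^{m-1}$. Integrating in $h$ gives $|A+D|^m\leq|A|^m+\psi(A)D+2|D|^m$. Take expectations and sum over $t$. □
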